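\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\SX}{\mathcal X}
\newcommand{\SV}{\mathcal V}
\newcommand{\SE}{\mathcal E}
\newcommand{\BR}{\mathbb R}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}

\title{Getting Feasible Primal Estimates From Stalled Message Passing:\\ A Trichotomy for Truncated Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing methods for MAP inference, such as TRW-S and min-sum diffusion, can stall at dual points that are arc consistent but not optimal. This paper determines how good a feasible primal estimate can be reconstructed from such a point. For pairwise models with non-negative potentials, whose edge terms are multiples of functions from a fixed finite set, the best worst-case ratio of the estimate to the stalled bound is the value of an explicit linear program. We find the growth of this ratio for every truncated prior, that is, every non-decreasing and eventually constant function of the label distance that vanishes only at zero. With $L$ labels the ratio is $\Theta(L)$, or $\Theta(L^2)$, or infinite for all large $L$. The triangle inequality and the sign of the value of a small matrix game decide the case. For the truncated linear prior $\min\{k,M\}$, $2\le M<L$, the ratio is $\Theta(L^2/M^2)$. On suitable weighted and ordered graphs, TRW-S started from zero messages loses a factor of this order. For the truncated quadratic prior $\min\{k^2,H\}$ with $H>6$ and $L\ge2\lceil\sqrt H\rceil+3$, its bound can stay at an arbitrarily small fraction of the relaxed optimum.
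\end{abstract}

\section{Introduction}

The local polytope relaxation of maximum a posteriori (MAP) inference in Markov random fields (MRFs) is usually attacked by block-coordinate ascent on its dual. Min-sum diffusion \citep{Werner07}, TRW-S \citep{Kolmogorov06} and MPLP \citep{Globerson07} are of this kind. On benchmark problems such methods are fast and their bounds are often nearly tight \citep{Szeliski08,Kappes15}. However, the dual is non-smooth, and the ascent can stall. The points where it stalls satisfy only a combinatorial condition: the locally best labels are arc consistent. Such a point does not come with a primal solution, and the condition does not say how far away the optimum is.

\paragraph{Motivation: Why Stalled Points Need Primal Estimates.}
\citet{SS12} introduced the \emph{optimizing projection}, which completes node marginals to a feasible point of the local polytope by solving one transportation problem per edge. They showed where to find suitable node marginals in subgradient, smoothing and saddle-point schemes. For TRW-S and MPLP they knew of no reconstruction, and they observed that none can converge to the optimum in general. This leaves a quantitative question. If a feasible point of energy at most $\alpha$ times the stalled bound can always be reconstructed, then both the point and the bound are within a factor $\alpha$ of the relaxed optimum. What is the least such $\alpha$, and what is it for the priors used in computer vision?

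\paragraph{Contribution.}
We express the least $\alpha$ as the value of a linear program, for every finite set of non-negative pairwise cost functions. A solution of this program is an optimal reconstruction, and it looks only at the set of consistent labels of each node. We then classify all truncated priors by the growth of $\alpha$ with the number of labels. These results concern the worst stalled point of the worst model. For the truncated linear and truncated quadratic priors, in the parameter ranges given in the abstract, we also construct models on which TRW-S runs from zero messages into a bad point in one iteration.

\paragraph{Formulation of the Main Result.}
Call $h\colon\{0,1,2,\dots\}\to\BR_+$ a \emph{truncated prior} if it is non-decreasing, $h(0)=0<h(1)$, and it is eventually constant. Let $H$ be its maximum and $M$ the least integer with $h(M)=H$. Consider the energies
\begin{equation}\label{energy}
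 \sum_{v\in\SV}\theta_v(x_v)+\sum_{uv\in\SE}w_{uv}\,h(|x_u-x_v|),\qquad x_v\in\{0,\dots,L-1\},
\end{equation}
on arbitrary graphs, with arbitrary $\theta_v\ge0$ and $w_{uv}>0$. Let $R_L(h)$ be the least $\alpha\ge1$ such that, for all these energies, the relaxed optimum is at most $\alpha$ times the dual bound at every arc consistent point. Put $R_L(h)=\infty$ if there is no such $\alpha$. Finally, let
\begin{equation}\label{game}
 \gamma(h)=\max_{\eta}\ \min_{1\le k\le M}\ \sum_{j=1}^{2M}G_{kj}\eta_j,
 \qquad G_{kj}=h(k)-\frac{h(k+j)+h(|k-j|)}2,
\end{equation}
where $\eta$ ranges over the probability distributions on $\{1,\dots,2M\}$.

{\bf The main result} is the following trichotomy. The implied constants depend only on $h$.
\begin{itemize}
\item \emph{If $h$ is subadditive and $\gamma(h)>0$, then $R_L(h)=\Theta(L)$.}
\item \emph{If $h$ is subadditive and $\gamma(h)=0$, then $R_L(h)=\Theta(L^2)$.}
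\item \emph{In all other cases $R_L(h)=\infty$ for all sufficiently large $L$.}
\end{itemize}
The Potts prior, the truncated linear prior with $M\ge2$, and the truncated quadratic prior with $H>2$ fall into the first, second and third class respectively. The third class also contains metrics. In the first two classes the upper bound is met by an integer labeling. In the second it suffices to take the largest consistent label at each node.

\paragraph{Related Work on MRF Inference}
Convergence of the ascent methods to locally consistent points was studied by \citet{Kolmogorov06,Kolmogorov15} and \citet{Tourani18}; see also the monograph of \citet{Savchynskyy19}. \citet{Voracek24} proved that the iterates of diffusion and of max-marginal averaging converge to a fixed point. These results do not estimate the value of the bound in the limit. It is optimal for two labels \citep{KW05} and for submodular energies \citep{Werner07,Cooper10}, and it can be suboptimal with three labels \citep{Kolmogorov06}. We know of no published estimate of the worst-case loss for truncated linear or truncated quadratic models.

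An \emph{optimal} point of the relaxation can be rounded with a loss that does not depend on $L$. The factor is $2$ for the Potts prior \citep{KT02} and $2+\sqrt2$ for the truncated linear prior, and it depends only on the truncation for the truncated quadratic prior \citep{CKNZ05}. The losses found here are thus caused by stalling and not by the relaxation.

\paragraph{Reconstructing Primal Estimates From Label Sets}
The exactness proofs just cited build a primal point from the sets of consistent labels. They take the uniform distribution in the binary case and an extreme label in the submodular case. For constraint satisfaction, \citet{DP99} characterized the power of arc consistency by functions of label sets, and \citet{DK13} used random such functions for approximation. Turning the non-existence of a rounding into a hard instance by linear programming duality is standard in the theory of valued constraints \citep{KTZ15}. Our general theorem follows this pattern. Its new ingredient is that each set carries two measures, one to build the primal point and one to evaluate the dual bound. In the second class of the trichotomy they cannot be taken proportional when $L$ is large.

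\paragraph{Content and Organization of the Paper}
Section~\ref{sec:general} characterizes the optimal reconstruction for arbitrary cost functions. Section~\ref{sec:priors} proves the trichotomy. Section~\ref{sec:schemes} transfers the guarantees to specific algorithms. Section~\ref{sec:trws} contains the constructions for TRW-S started from zero, and Section~\ref{sec:conclusions} concludes.

\section{Optimal Reconstruction}\label{sec:general}

Let $\SX$ be a finite label set and $\Gamma$ a finite set of functions $c\colon\SX\times\SX\to\BR_+$. A \emph{$\Gamma$-model} consists of a finite simple graph $(\SV,\SE)$ with oriented edges, unary potentials $\theta_v\colon\SX\to\BR_+$, and pairwise potentials $\theta_{uv}=w_{uv}c_{uv}$ with $w_{uv}>0$ and $c_{uv}\in\Gamma$.

For probability distributions $p,q$ on $\SX$, let $W_c(p,q)$ be the least expected value of $c$ over all couplings of $p$ and $q$. This function is convex and continuous. Given distributions $\mu_v$, $v\in\SV$, the optimizing projection of \citet{SS12} chooses an optimal coupling on each edge. The result is a point of the local polytope with energy
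\[
 E(\mu)=\sum_{v}\la\theta_v,\mu_v\ra+\sum_{uv}w_{uv}W_{c_{uv}}(\mu_u,\mu_v).
\]
The relaxed optimum is $E^*=\min_\mu E(\mu)$. Messages $\nu=(\nu_{v\to u})$ define the potentials
\[
 \theta^\nu_v(a)=\theta_v(a)-\sum_{u}\nu_{v\to u}(a),\qquad
 \theta^\nu_{uv}(a,b)=\theta_{uv}(a,b)+\nu_{u\to v}(a)+\nu_{v\to u}(b),
\]
and the dual bound $U(\nu)=\sum_v\min\theta^\nu_v+\sum_{uv}\min\theta^\nu_{uv}\le E^*$.

\begin{definition}
Let $\eps\ge0$. Messages $\nu$ are \emph{$\eps$-consistent} with non-empty sets $S_v\subseteq\SX$, $v\in\SV$, if
\begin{itemize}
\item $\theta^\nu_v(a)\le\min\theta^\nu_v+\eps$ for all $v$ and $a\in S_v$, and
\item for each edge $uv$, every row and every column of $\theta^\nu_{uv}$ restricted to $S_u\times S_v$ has an entry of at most $\min\theta^\nu_{uv}+\eps$.
\end{itemize}
For $\eps=0$ we call $\nu$ \emph{consistent}. We denote by $R(\Gamma)$ the infimum of all $\alpha\ge1$ such that $E^*\le\alpha U(\nu)$ for all $\Gamma$-models and all consistent $\nu$, with $\inf\emptyset=\infty$.
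\end{definition}

Consistency is also known as node-edge agreement or virtual arc consistency. Its trace on a single edge is the following object. Here and below $S$ and $T$ are non-empty subsets of $\SX$, and measures on them are extended by zero.

\begin{definition}
A pair $(f,g)\in\BR^S\times\BR^T$ is \emph{tight} for $(c,S,T)$ if $f(a)+g(b)\le c(a,b)$ on $S\times T$, and every $a\in S$ and every $b\in T$ takes part in at least one equality.
\end{definition}

Up to the shifts $(f+t,g-t)$, tight pairs form the tropical polytope of \citet{DS04}. We now come to the central definition.

\begin{definition}\label{def:rule}
A \emph{reconstruction rule with factor $\alpha$} assigns to every $S$ two non-negative measures on $S$, a measure $p_S$ of mass $1$ and a measure $s_S$ of mass $\alpha$, such that $p_S\le s_S$ and
\begin{equation}\label{rule}
 W_c(p_S,p_T)\le\la f,s_S\ra+\la g,s_T\ra
\end{equation}
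for all $c\in\Gamma$, all $S,T$, and all pairs $(f,g)$ that are tight for $(c,S,T)$.
\end{definition}

The rule is applied by setting $\mu_v=p_{S_v}$ and computing the optimizing projection. The measures $s_S$ serve only to certify the result.

\begin{example}
For $c(a,b)=|a-b|$, let both $p_S$ and $s_S$ be the unit mass at $\max S$. By submodularity, every tight pair has an equality at $(\max S,\max T)$. This is the classical rule with factor $1$.
\end{example}

\begin{example}
Let $c$ be the $\ell_1$ distance on $\SX=\{0,1\}^2$. Fix $a\in\SX$, let $b$ be a neighbor of $a$, and put $f=c(\cdot,b)$. Both $(f,-f)$ and $(-f,f)$ are tight for $(c,\SX,\SX\setminus\{a\})$. Adding the two inequalities~\eqref{rule} gives $p_\SX=p_{\SX\setminus\{a\}}$, so $p_\SX(a)=0$. This holds for every $a$, hence no rule exists.
\end{example}

The next theorem shows that such rules are optimal among all ways of producing a feasible point.

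\begin{theorem}\label{thm:general}
Let $\alpha\ge1$.
\begin{enumerate}
\item[(i)] Suppose $(p,s)$ is a rule with factor $\alpha$. If $\nu$ is $\eps$-consistent with the sets $S_v$ in a $\Gamma$-model, then $\mu_v=p_{S_v}$ satisfies
\[
 E(\mu)\le\alpha\bigl(U(\nu)+\eps|\SV|+2\eps|\SE|\bigr).
\]
\item[(ii)] If there is no rule with factor $\alpha$, then some $\Gamma$-model has consistent messages $\nu$ with $E^*>\alpha U(\nu)$.
\end{enumerate}
Consequently $R(\Gamma)$ is the least factor of a rule, and it is infinite if there is no rule.
\end{theorem}

\begin{proof}
(i) For an edge $uv$ put $m_{uv}=\min\theta^\nu_{uv}$ and
\[
 \tilde f_{uv}=(m_{uv}-\nu_{u\to v})/w_{uv}\ \text{ on }S_u,\qquad
 \tilde g_{uv}=-\nu_{v\to u}/w_{uv}\ \text{ on }S_v.
\]
Since each $s_S$ has mass $\alpha$,
\[
 \sum_v\la\theta_v,s_{S_v}\ra+\sum_{uv}w_{uv}\bigl(\la\tilde f_{uv},s_{S_u}\ra+\la\tilde g_{uv},s_{S_v}\ra\bigr)
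 =\sum_v\la\theta^\nu_v,s_{S_v}\ra+\alpha\sum_{uv}m_{uv},
\]
and the right-hand side is at most $\alpha(U(\nu)+\eps|\SV|)$.

The slack $c_{uv}(a,b)-\tilde f_{uv}(a)-\tilde g_{uv}(b)$ is non-negative, and each of its rows and columns has an entry of at most $\eps/w_{uv}$. Raise $\tilde f_{uv}$ by the row minima of the slack, and then raise $\tilde g_{uv}$ by the column minima of the remaining slack. This gives a tight pair $(f_{uv},g_{uv})$, and no coordinate has grown by more than $\eps/w_{uv}$. Hence
\begin{equation}\label{key}
 \sum_v\la\theta_v,s_{S_v}\ra+\sum_{uv}w_{uv}\bigl(\la f_{uv},s_{S_u}\ra+\la g_{uv},s_{S_v}\ra\bigr)
 \le\alpha\bigl(U(\nu)+\eps|\SV|+2\eps|\SE|\bigr).
\end{equation}
By $\theta_v\ge0$, $p_S\le s_S$ and~\eqref{rule}, the left-hand side is at least $E(\mu)$.

(ii) The families $(p,s)$ of non-negative measures with masses $1$ and $\alpha$ form a compact convex set. The remaining conditions of Definition~\ref{def:rule} are inequalities with continuous convex left-hand sides, once all terms are moved to the left. They have no common solution, so by compactness finitely many of them have none. The minimax theorem gives vectors $\lambda_S\in\BR_+^S$, weights $w_i>0$ and pairs $(f_i,g_i)$ tight for $(c_i,S_i,T_i)$, $i=1,\dots,m$, such that for all $(p,s)$
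\begin{equation}\label{separation}
 \sum_S\la\lambda_S,p_S\ra+\sum_iw_iW_{c_i}(p_{S_i},p_{T_i})>\sum_S\la B_S,s_S\ra,
\end{equation}
where
\[
 B_S=\lambda_S+\sum_{i\colon S_i=S}w_if_i+\sum_{i\colon T_i=S}w_ig_i.
\]

We first allow loops, parallel edges and individual label sets. Take one node for every $S$, with label set $S$ and unary potential $\theta_S=\lambda_S+\max B_S-B_S\ge\lambda_S$. For each $i$ take an edge from $S_i$ to $T_i$ with potential $w_ic_i$ and messages $-w_if_i$ and $-w_ig_i$. Then $\theta^\nu_S$ is the constant $\max B_S$. Each reparametrized edge potential is non-negative and has a zero in every row and column. So $\nu$ is consistent and $U(\nu)=\sum_S\max B_S$. Minimizing over $p$ and maximizing over $s$ in~\eqref{separation} gives $E^*>\alpha U(\nu)$.

To obtain a simple graph, put $N=2m+1$ and take nodes $(S,j)$, $j\in\BZ/N\BZ$. Replace edge $i$ by the $N$ edges from $(S_i,j)$ to $(T_i,j+i)$, copying potentials and messages. The bound is multiplied by $N$. Averaging over $j$ and convexity of $W_c$ show that the new optimum is at least $NE^*$.

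To restore the missing labels, give all messages a large value on them, so that the edge minima do not change. Then let their unary potentials tend to infinity. Eventually the messages are consistent and have the same bound as before. By compactness the optimum tends to its previous value, so the strict inequality holds for large finite potentials.

Finally, the set of factors of rules is closed, again by compactness. So the least factor exists whenever a rule does.
\end{proof}

\begin{remark}[Computing the factor]
Inequality~\eqref{rule} is invariant under the shifts $(f+t,g-t)$. In a tight pair, the oscillations of $f$ and $g$ are at most $\max c$. Modulo shifts, the tight pairs therefore form a finite union of polytopes, and it suffices to impose~\eqref{rule} at their vertices. With the couplings as additional variables, minimizing $\alpha$ is a finite linear program. Its size is exponential in $|\SX|$, but it does not depend on the model.
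\end{remark}

\section{MRF Inference With Truncated Priors}\label{sec:priors}

In this section $h$ is a truncated prior, $\SX=\{0,\dots,n\}$ with $n=L-1\ge1$, and $d(a,b)=h(|a-b|)$ for $a,b\in\BZ$. We write $W=W_d$ and $R_L(h)=R(\{d\})$, with $d$ restricted to $\SX$. As $h$ is non-decreasing, $d$ is a metric on $\BZ$ exactly when $h$ is subadditive.

\begin{theorem}\label{thm:main}
Let $h$ be a truncated prior and let $\gamma=\gamma(h)$ be given by~\eqref{game}.
\begin{enumerate}
\item[(a)] If $h$ is subadditive and $\gamma>0$, then $L/M-1\le R_L(h)\le4HL/\gamma$.
\item[(b)] If $h$ is subadditive and $\gamma=0$, then $R_L(h)\le16ML(L+3M)$, and for all sufficiently large $L$
\[
 R_L(h)\ge\frac{h(1)\,L}{4MH}\left\lfloor\frac L{4M}\right\rfloor.
\]
\item[(c)] Otherwise $R_L(h)=\infty$ for all sufficiently large $L$.
\end{enumerate}
Given consistent messages, the upper bound in (a) is met in expectation by a random labeling, and the one in (b) by the labeling $x_v=\max S_v$.
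\end{theorem}

\begin{example}
For the Potts prior, $M=1$ and $G_{11}>0$, so it is of type (a). For $h(k)=\min\{k,M\}$ with $M\ge2$, the first column of $G$ is non-negative and the first row is non-positive, so it is of type (b). The prior $\min\{k^2,H\}$ with $H>2$ is not subadditive, so it is of type (c).

The prior of semi-global matching \citep{Hirschmueller08} has $h(1)=P_1$ and $h(k)=P_2>P_1$ for $k\ge2$. It is of type (a), (b) or (c) according as $P_2$ is less than, equal to or greater than $2P_1$.

The prior with values $0,1,1,2,2,\dots$ is subadditive, but $G_{1j}+2G_{2j}<0$ for all $j$. It gives a metric of type (c).
\end{example}

The first subsection proves the upper bounds and the second the lower bounds.

\subsection{Reconstruction by Random Walks}

\paragraph{Preliminaries}
The entry $G_{kj}$ is the expected decrease of $d(\cdot,b)$ when a point $k$ positions away from $b$ makes a random step $\pm j$. So $\gamma\ge0$ means that some random walk does not move away from any other label on average. The hitting distributions of such a walk will provide the measures $s_S$.

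For a Markov chain $(Z_t)$ on $\BZ$ with a fixed initial law, let $\tau_S=\min\{t\ge0\colon Z_t\in S\}$ and let $\pi_S$ be the law of $Z_{\tau_S}$.

\begin{lemma}\label{lem:walk}
Let $h$ be subadditive. Suppose that the chain visits every label almost surely from every state, and that a function $\kappa\colon\BZ\to\BR_+$ satisfies
\begin{equation}\label{drift}
 \BE[d(Z_1,b)\mid Z_0=y]\le d(y,b)-\kappa(y)\qquad\text{for all }b\in\SX,\ y\in\BZ\setminus\{b\}.
\end{equation}
Then every pair $(f,g)$ that is tight for $(d,S,T)$ satisfies
\begin{equation}\label{gain}
 \la f,\pi_S\ra+\la g,\pi_T\ra\ge\BE\sum_{t=\min\{\tau_S,\tau_T\}}^{\max\{\tau_S,\tau_T\}-1}\kappa(Z_t).
\end{equation}
\end{lemma}

\begin{proof}
The function $F(y)=\min_{b\in T}(d(y,b)-g(b))$ is bounded and $1$-Lipschitz with respect to $d$. Tightness gives $F=f$ on $S$. For $b\in T$ we have $F(b)\le-g(b)$. If $f(a)+g(b)=d(a,b)$, then also $F(b)\ge F(a)-d(a,b)=-g(b)$. So $F=-g$ on $T$, and
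\[
 f(Z_{\tau_S})+g(Z_{\tau_T})=F(Z_{\tau_S})-F(Z_{\tau_T}).
\]
For $y\notin T$, apply~\eqref{drift} to a label $b$ that attains $F(y)$. This gives $\BE[F(Z_1)\mid Z_0=y]\le F(y)-\kappa(y)$. On the event $\tau_S\le\tau_T$, the strong Markov property and optional stopping now show that the conditional expectation of $F(Z_{\tau_S})-F(Z_{\tau_T})$, given the past up to time $\tau_S$, is at least that of $\sum_{\tau_S\le t<\tau_T}\kappa(Z_t)$. On the event $\tau_T<\tau_S$, exchange the roles of $(S,f)$ and $(T,g)$. Adding the two contributions gives~\eqref{gain}.
\end{proof}

Fix an optimal $\eta$ in~\eqref{game}. A \emph{step} moves the chain by $+j$ or $-j$, each with probability $\eta_j/2$. A \emph{restart} moves it to a uniformly random label. If $1\le|y-b|\le M$, a step from $y$ decreases $d(\cdot,b)$ by at least $\gamma$ on average. If $|y-b|>M$, then $d(y,b)=H$ and no move can increase it.

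\paragraph{The Upper Bound in (a)}
At each time, restart with probability $\xi=\gamma/(4H)$ and make a step otherwise. Since $G_{kj}\le H/2$, we have $\xi\le1/8$. For $1\le|y-b|\le M$, the expected decrease of $d(\cdot,b)$ is at least $(1-\xi)\gamma-\xi H\ge\gamma/4$. For $|y-b|>M$ it is at least $\xi H/L$. So~\eqref{drift} holds with $\kappa=\gamma/(4L)$.

Fix any initial law, and put $\alpha=4HL/\gamma$, $p_S=\pi_S$ and $s_S=\alpha\pi_S$. By Lemma~\ref{lem:walk},
\[
 W(p_S,p_T)\le\BE\,d(Z_{\tau_S},Z_{\tau_T})\le H\,\BP(\tau_S\ne\tau_T)\le\la f,s_S\ra+\la g,s_T\ra.
\]
This is a rule with factor $\alpha$. By the same inequalities and~\eqref{key}, the labeling $x_v=Z_{\tau_{S_v}}$, with one trajectory shared by all nodes, has expected energy at most $\alpha U(\nu)$. \qed

\paragraph{The Upper Bound in (b)}
Restarts near the labels can now violate~\eqref{drift}, so we allow them only far away. Fix $K\ge n+M$. The chain makes a step from $y<K$ and restarts from $y\ge K$. A symmetric walk reaches $[K,\infty)$ almost surely, so every label is visited. Put
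\[
 A=\sum_{k=0}^n\bigl(H-h(k)\bigr)\ge H.
\]
By monotonicity of $h$, we have $\sum_{a\in\SX}(H-d(a,b))\ge A$ for every label $b$. So~\eqref{drift} holds with $\kappa(y)=A/L$ for $y\ge K$ and $\kappa(y)=0$ otherwise.

For labels $r'<r$ we use two probabilities:
\begin{itemize}
\item $\beta(r)$ is the probability that the chain enters $(-\infty,r]$ before $[K,\infty)$, and does so at the point $r$;
\item $\beta(r,r')$ is the probability that the chain started at $r$ enters $[K,\infty)$ before $(-\infty,r']$.
\end{itemize}
Clearly $\pi_S(\max S)\ge\beta(\max S)$. Suppose $r=\max S>r'=\max T$. If the two events above occur one after the other, the chain visits $[K,\infty)$ after $\tau_S$ and before $\tau_T$. So the right-hand side of~\eqref{gain} is at least $\beta(r)\beta(r,r')A/L$. The case $\max S<\max T$ is symmetric, and for equal maxima we only use that the right-hand side is non-negative. Therefore the unit masses $p_S$ at $\max S$, together with $s_S=\alpha\pi_S$, form a rule as soon as
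\begin{equation}\label{maxrule}
 \alpha\beta(r)\ge1\ \text{ for all }r,\qquad
 \alpha\,\beta(r)\,\beta(r,r')\,A/L\ge h(r-r')\ \text{ for all }r'<r.
\end{equation}

Take $K=2n+4M$ and $Z_0$ uniform on $\{n,\dots,n+2M-1\}$. Until the chain reaches $[K,\infty)$, write $Z_t=Z_0+Y_t$, where $Y$ is a walk from $0$ that makes only steps and is independent of $Z_0$. Let $\zeta$ be the first time with $Y_\zeta\le r-n$. Then $r-n-2M<Y_\zeta\le r-n$. Since $Y$ is a martingale and $Y_\zeta>-(n+2M)$, with probability at least $1/2$ the walk $Y$ stays below $n+2M$ up to time $\zeta$. Given $Y$, we have $Z_0=r-Y_\zeta$ with probability $1/(2M)$. If both events occur, then $r<Z_t<K$ for $t<\zeta$, and $Z_\zeta=r$. Hence $\beta(r)\ge1/(4M)$.

From $r$, the first step goes to the right with probability $1/2$. By optional stopping, the chain then enters $[K,\infty)$ before $(-\infty,r]$ with probability at least $1/(K+2M)$. Hence $\beta(r,r')\ge1/(4(n+3M))$. As $A\ge H\ge h(r-r')$, condition~\eqref{maxrule} holds for $\alpha=16ML(L+3M)$. \qed

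\medskip
For concave priors the same argument gives a better dependence on $h$.

\begin{lemma}\label{lem:concave}
If $h$ is concave and $M<L$, then taking the largest label of each set is a rule with factor $4L(L-1)h(1)/A$. For $h(k)=\min\{k,M\}$ this factor equals $8L(L-1)/(M(M+1))$.
\end{lemma}

\begin{proof}
Concavity implies subadditivity, $h(k)\le kh(1)$, and $G_{k1}\ge0$ for all $k$. So we may use steps $\pm1$ in the preceding construction, with $K=2n$ and $Z_0=n$. Then
\[
 \beta(r)=\frac n{2n-r}\ge\frac12,\qquad \beta(r,r')=\frac{r-r'}{2n-r'}\ge\frac{r-r'}{2n}.
\]
Thus $\alpha=4nLh(1)/A$ satisfies the second condition in~\eqref{maxrule}. From $H-h(k)\le(n-k)h(1)$ we get $A\le nLh(1)/2$, so $\alpha\ge8$ and the first condition holds too. For the truncated linear prior $A=M(M+1)/2$.
\end{proof}

\subsection{Limits of Reconstruction}

\paragraph{Preliminaries}
By Theorem~\ref{thm:general}, it suffices to bound the factor $\alpha$ of an arbitrary rule $(p,s)$ from below. For a label $b$ define the \emph{tent} $\Lambda_b=H-d(\cdot,b)\ge0$. It satisfies $\Lambda_b(x)=0$ for $|x-b|\ge M$, so $\sum_b\Lambda_b(x)\le2MH$ for every $x$.

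Let $b\in T\subseteq S$, and put $f=d(\cdot,b)$ and $g(y)=\min_{a\in S}(d(a,y)-f(a))$. Then $g(b)=0$, so every $a\in S$ has an equality with $b$, and the pair is tight. Moreover $g\le-d(\cdot,b)$ on $T$. Since $s_S$ and $s_T$ have equal mass, \eqref{rule} yields
\begin{equation}\label{tent}
 h(1)\,p_S(S\setminus T)\le W(p_S,p_T)\le\la d(\cdot,b),s_S-s_T\ra=\la\Lambda_b,s_T-s_S\ra.
\end{equation}
This does not use the triangle inequality. It says that if removing labels moves $p$, then $s$ must gain mass near \emph{every} remaining label.

The next lemma shows that in cases (b) and (c) the measure $p$ has to move whenever an interval shrinks by $M$ at both ends. For an interval $I=\{l,\dots,r\}$ of labels write $I^\circ=\{l+M,\dots,r-M\}$.

\begin{lemma}\label{lem:interior}
In cases (b) and (c) there is a number $\ell$, depending only on $h$, such that the following holds for every rule and every interval $I\subseteq\SX$ with $|I|\ge\ell$. The measure $p_I$ vanishes on $I^\circ$, and in case (c) so does $s_I$.
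\end{lemma}

\begin{proof}
Fix $a\in I^\circ$.

\emph{Suppose $h$ is not subadditive.} Then $\sigma=h(i+j)-h(i)-h(j)>0$ for some $i,j$, and necessarily $1\le i,j<M$. On $I$ define
\[
 g(y)=\min\{d(a,y),\ d(a-i,y)-h(i)-\sigma\},\qquad f(x)=\min_{y\in I}\bigl(d(x,y)-g(y)\bigr).
\]
Every $x$ takes part in an equality by the definition of $f$. Since $f(a)\ge0$ and $f(a-i)\ge h(i)+\sigma$, every $y$ has an equality with $a$ or with $a-i$. So the pair is tight for $(d,I,I)$. We have $g(a)=-\sigma$ and $g(a+j)=h(j)$, whence $f(a)=0$. Also $f(x)+g(x)\le d(x,x)=0$ for all $x$. Now~\eqref{rule} gives
\[
 0\le\la f+g,s_I\ra\le-\sigma s_I(a).
\]
So $s_I(a)=0$, and hence $p_I(a)=0$.

\emph{Suppose $h$ is subadditive and $\gamma\le0$.} By the minimax theorem there is a distribution $\omega$ on $\{1,\dots,M\}$ with $\sum_k\omega_kG_{kj}\le\gamma$ for $1\le j\le2M$. The same holds for $j>2M$, where the formula in~\eqref{game} gives $G_{kj}=G_{k,2M}$. Put
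\[
 \psi(x)=\sum_k\omega_k\Bigl(\frac{d(x,a-k)+d(x,a+k)}2-h(k)\Bigr).
\]
Then $\psi(a)=0$ and $\psi(a\pm j)=-\sum_k\omega_kG_{kj}$. So $0\le-\gamma\le\psi(x)\le H$ for $x\ne a$. For $|x-a|\ge2M$, the value $\psi(x)$ is the constant $\psi_\infty=H-\sum_k\omega_kh(k)$. This constant is positive, because otherwise $\omega$ is concentrated at $M$, which contradicts $G_{MM}=H/2>0$.

Let $T=I\setminus\{a\}$, and let $m=m^+-m^-$ be the restriction of $s_T-s_I$ to $T$, split into its positive and negative parts. Its total mass is $s_I(a)$. Let $N$ be the mass of $m^-$. Averaging~\eqref{tent} over $b=a\pm k$ with weights $\omega_k/2$ gives $h(1)p_I(a)\le-\la\psi,m\ra$, and therefore
\begin{equation}\label{median}
 h(1)\,p_I(a)+\la\psi,m^+\ra\le HN.
\end{equation}

We claim that $N=0$ when $I$ is long. Let $b\in I$ with $|b-a|\ge3M$, and let $\chi$ be the indicator of the support of $m^-$. The function
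\[
 f=\min\{d(\cdot,b),\ H-h(1)\chi\}
\]
is $1$-Lipschitz with respect to $d$, with $f(a)=H$ and $f(b)=0$. So $(f,-f)$ is tight for $(d,I,T)$: each label of $T$ has an equality with itself, and $a$ has one with $b$. The function $H-f=\max\{\Lambda_b,h(1)\chi\}$ vanishes at $a$. Hence~\eqref{rule} gives
\[
 0\le\la f,s_I-s_T\ra=\la H-f,m\ra\le\la\Lambda_b,m^+\ra-h(1)N.
\]
There are at least $|I|-6M$ such labels $b$, and their tents are supported where $\psi=\psi_\infty$. Summing over them and using~\eqref{median}, we get
\[
 (|I|-6M)\,h(1)\,N\le\frac{2MH}{\psi_\infty}\la\psi,m^+\ra\le\frac{2MH^2}{\psi_\infty}\,N.
\]
Choose $\ell>6M+2MH^2/(h(1)\psi_\infty)$. Then $N=0$, and~\eqref{median} gives $p_I(a)=0$. If $\gamma<0$, then $\psi>0$ on $T$, so~\eqref{median} also gives $m^+=0$. Thus $s_I(a)=0$.
\end{proof}

\paragraph{The Lower Bound in (a)}
Let $S$ be the set of multiples of $M$ in $\SX$, so that $|S|\ge L/M$. We may assume $|S|\ge2$. Distinct labels $a,b\in S$ have $d(a,b)=H$. For $T=S\setminus\{a\}$ we thus have $W(p_S,p_T)\ge Hp_S(a)$, and~\eqref{tent} gives $p_S(a)\le s_T(b)-s_S(b)$ for all $b\in T$. Summing over $b$ yields $(|S|-1)p_S(a)\le s_S(a)$. Summing over $a$ yields $\alpha\ge|S|-1$. \qed

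\paragraph{The Lower Bounds in (b) and (c)}
Put $J=\lfloor L/(4M)\rfloor$, $I_0=\SX$ and $I_{j+1}=I_j^\circ$. Then $|I_J|\ge L/2$. Let $L$ be so large that $L/2\ge\ell$ and $J\ge3$. By Lemma~\ref{lem:interior}, $p_{I_j}(I_j\setminus I_{j+1})=1$ for $j<J$. So~\eqref{tent} gives
\begin{equation}\label{peel}
 h(1)\le\la\Lambda_b,s_{I_{j+1}}-s_{I_j}\ra\qquad\text{for all }j<J,\ b\in I_J.
\end{equation}
Summing over $j$ and $b$, we obtain
\[
 h(1)\,J\,\frac L2\le\sum_{b\in I_J}\la\Lambda_b,s_{I_J}\ra\le2MH\alpha,
\]
which is the bound in (b). In case (c), the measure $s_{I_1}$ vanishes on $I_2$, which contains the support of $\Lambda_b$ for $b\in I_J$. For $j=0$, inequality~\eqref{peel} then gives $h(1)\le0$. So no rule exists, and Theorem~\ref{thm:main} is proved. \qed

\begin{remark}
The last argument also shows that in case (b), for large $L$, no rule has $s_S=\alpha p_S$ for all $S$. The primal estimate must avoid the interior of long intervals, while its certificate must use it.
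\end{remark}

\section{Application to Algorithmic Schemes}\label{sec:schemes}

So far the consistent messages were given. We now explain how they arise in specific algorithms.

\paragraph{Min-Sum Diffusion}
By \citet[Theorem~3.3]{Voracek24}, the messages of diffusion converge, from any initial point, to a point with $\theta^\nu_u(a)=\min_b\theta^\nu_{uv}(a,b)$ for both ends of every edge. This point is consistent with the sets $S_v=\arg\min\theta^\nu_v$. Hence for every $\eps>0$ the iterates are eventually $\eps$-consistent. Suitable sets are found by starting from the labels within $\eps$ of the node minimum and repeatedly deleting labels that have no partner on some edge. Theorem~\ref{thm:general}(i) therefore applies after finitely many iterations.

\paragraph{TRW-S}
This method splits the edges into chains and maximizes the sum of the minimal energies of the chains. \citet{Kolmogorov06} proved that the bound converges to its value at a limit point with \emph{weak tree agreement}. At such a point every chain has a non-empty set of optimal labelings, and these sets have the same projection $S_v$ on each shared node $v$.

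The relaxation is tight on a chain. So each chain has messages under which all its optimal labelings minimize all its node and edge terms. Adding up the chains gives messages $\nu$ that are consistent with the sets $S_v$, and $U(\nu)$ equals the limit of the bound.

\begin{corollary}\label{cor:limit}
If $R(\Gamma)<\infty$, then on every $\Gamma$-model the lower bounds of min-sum diffusion and of TRW-S converge to at least $E^*/R(\Gamma)$. For the energies~\eqref{energy} with a fixed truncated prior, the limit is at least an $\Omega(1/L)$ fraction of the minimal integer energy in case (a), and at least an $\Omega(1/L^2)$ fraction in case (b).
\end{corollary}

\begin{proof}
The limit equals $U(\nu)$ for some consistent $\nu$. Apply Theorems~\ref{thm:general} and~\ref{thm:main}.
\end{proof}

\paragraph{SRMP, MPLP and others.}
The guarantees hold at any consistent point, whichever method has produced it. For example, all limit points of SRMP are consistent \citep[Theorem~5]{Kolmogorov15}. Conversely, block-coordinate ascent steps with acyclic blocks, including those of MPLP, preserve consistency and cannot raise the bound at a consistent point \citep[Proposition~6]{Kolmogorov15}. So no method made of such steps can guarantee a factor below $R(\Gamma)$ for all initial messages.

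\section{Worst-Case Analysis of TRW-S}\label{sec:trws}

The bad messages of Theorem~\ref{thm:general}(ii) come from a separation argument, and one might hope that the usual initialization avoids them. For the two priors below it does not.

We use the standard form of TRW-S with monotonic chains \citep{Kolmogorov06}. The nodes are totally ordered, and $n_u$ is the larger of the numbers of earlier and of later neighbors of $u$. All messages $m_{uv}$ start at zero. A forward pass visits the nodes $u$ in order and sets, for every later neighbor $v$,
\[
 m_{uv}(b)=\min_a\Bigl\{\frac1{n_u}\Bigl(\theta_u(a)+\sum_zm_{zu}(a)\Bigr)-m_{vu}(a)+\theta_{uv}(a,b)\Bigr\},
\]
up to an additive constant. An iteration consists of a forward pass and a pass in the reverse order. Put $\nu_{v\to u}=-m_{uv}$. The bound is the sum of the minimal energies of the chains, where a chain has the potentials $\theta^\nu_v/n_v$ and $\theta^\nu_{uv}$. It does not depend on the additive constants. It equals $U(\nu)$ if $\nu$ is consistent, because every chain then has a labeling that minimizes all its terms.

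\begin{theorem}\label{thm:trws}
Let $\delta>0$.
\begin{enumerate}
\item[(i)] Let $h(k)=\min\{k,M\}$ with $2\le M<L$. There are an energy~\eqref{energy} and a node order such that $E^*\ge\lfloor L^2/8\rfloor-\delta$, while the bound of TRW-S is at most $M^2+\delta$ after every iteration.
\item[(ii)] Let $h(k)=\min\{k^2,H\}$ with $H>6$ and $L\ge2\lceil\sqrt H\rceil+3$. There are an energy~\eqref{energy} and a node order such that $E^*\ge1-\delta$, while the bound of TRW-S is at most $\delta$ after every iteration.
\end{enumerate}
\end{theorem}

Together with Lemma~\ref{lem:concave} and Corollary~\ref{cor:limit}, part (i) determines the factor of the truncated linear prior up to an absolute constant:
\[
 \frac{\lfloor L^2/8\rfloor}{M^2}\le R_L(h)\le\frac{8L(L-1)}{M(M+1)},\qquad 2\le M<L.
\]

\paragraph{Models That Stall After One Iteration}
A \emph{network} is a model on a directed acyclic graph with individual label sets $S_v$, unary potentials $\theta_v\ge0$ and pairwise potentials $w_ed$. Each edge $e$ has a positive rational \emph{share} $\lambda_e$, and the shares of the edges leaving a node sum to one. A node without leaving edges is a \emph{sink}. For nodes $u$ and edges $e=uv$, define recursively
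\begin{equation}\label{flow}
 B_u=\theta_u+\sum_{e'\text{ enters }u}g_{e'},\qquad
 g_e(b)=\min_{a\in S_u}\{\lambda_eB_u(a)+w_ed(a,b)\},\quad b\in S_v.
\end{equation}
The network is \emph{balanced} if $B_v$ is constant at every sink $v$, and on every edge $uv$ each $a\in S_u$ attains the minimum in~\eqref{flow} for some $b$. Its \emph{value} is the sum of the constants at the sinks.

\begin{lemma}\label{lem:network}
For every balanced network there is an energy~\eqref{energy} with a node order on which the bound of TRW-S equals the value of the network after every iteration. Its relaxed optimum can be made arbitrarily close to that of the network.
\end{lemma}

\begin{proof}
Go through the non-sinks $u$ in topological order. Choose a common denominator $N_u$ of the shares at $u$ that is at least the current number of edges entering $u$. Replace each leaving edge $e$ by $\lambda_eN_u$ parallel copies of weight $w_e/(\lambda_eN_u)$ and share $1/N_u$. Subdivide each copy by a node with label set $S_u$ and zero unary potential. The second half keeps the weight of the copy, and the first half gets a large weight, so that it passes on $B_u/N_u$ unchanged. The new network has a simple graph, is balanced, and has the same value. Its optimum tends to the old one as the large weights grow. In a topological order, every edge leaving $u$ has share $1/n_u$.

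The first forward pass computes $m_{uv}=g_{uv}$. Consider the backward pass. We claim that $\theta_v+\sum_zm_{zv}$ is constant when $v$ is visited. This is true for sinks. If it is true for $v$, then balance gives, for each earlier neighbor $u$ and up to constants,
\[
 m_{vu}(a)=\min_b\{\theta_{uv}(a,b)-g_{uv}(b)\}=-B_u(a)/n_u.
\]
The $n_u$ messages of this form cancel $B_u$, which proves the claim by induction. Further passes reproduce the same messages. With the constants dropped, $\theta^\nu_v$ equals $B_v$ at sinks and $0$ elsewhere. Each $\theta^\nu_{uv}$ is non-negative and has a zero in every row and column. So $\nu$ is consistent and the bound is the value of the network.

Finally, restore the missing labels with a large finite unary potential. The oscillation of a message $m_{uv}$ never exceeds $\max\theta_{uv}$. So the restored labels never attain a minimum, either in an update or in a chain, and the bounds do not change. The optimum tends to its previous value as this potential grows.
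\end{proof}

\paragraph{Excluding Labels at Almost No Cost to the Bound}
Both priors in Theorem~\ref{thm:trws} have $h(1)=1$ and $h(2)\ge2$. A \emph{hub} for an interval $I$ is a node $y$ with label set $I$, zero unary potential and no entering edges. A node $z$ with the same label set is \emph{tied} to $y$ by an edge $yz$ of large weight. This edge has $g=0$ and satisfies the balance condition. As the weights of the ties grow, $E^*$ tends to the optimum under the constraints $\mu_z=\mu_y$.

Let $a\in I$ be a label other than the two ends. Let $\varphi(x)$ be $0$, $1$ or $2$ for $x<a$, $x=a$ or $x>a$ respectively, so that $|\varphi(x)-\varphi(x')|\le d(x,x')$. Add a directed path with $Q$ edges of weight $\eps=Q^{-1/2}$, whose label sets alternate between $I$ and $I\setminus\{a\}$. Tie its nodes with label set $I$ to $y$. Give the first node the unary potential $\eps\varphi$, the last node $\eps(2-\varphi)$, and the others zero.

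Since $\varphi(a-1)+1=\varphi(a)=\varphi(a+1)-1$, every edge of the path has $g=\eps\varphi$ and satisfies the balance condition. The path adds $2Q^{-1/2}$ to the value. On the other hand, with exact ties each of its edges costs at least $\eps\mu_y(a)$, which is $Q^{1/2}\mu_y(a)$ in total.

We equip every hub with such a path for each $a$ and take $Q$ large. Up to arbitrarily small errors in the value and in $E^*$, we may then bound $E^*$ from below as if all nodes tied to a hub were supported on the two ends of its interval.

\begin{proof}[Proof of Theorem~\ref{thm:trws}]
Unary potentials that are not mentioned are zero.

(i) Let $J$ be an integer nearest to $L/4$, so that $J(L-2J)=\lfloor L^2/8\rfloor$. Put $I_j=\{j,\dots,n-j\}$. Take hubs for $I_0,\dots,I_{J-1}$ and a sink $z$ with label set $I_J$. For each $b\in I_J$ add a path
\[
 z_{0,b}\to z_{1,b}\to\dots\to z_{J-1,b}\to z
\]
with unit weights, where $z_{j,b}$ is tied to the hub for $I_j$. The node $z_{0,b}$ has the unary potential $\Lambda_b$. The sink has the unary potential $M^2-\sum_{b\in I_J}\Lambda_b$, which is non-negative because $\sum_{k\in\BZ}\max\{M-|k|,0\}=M^2$.

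The tent $\Lambda_b$ is $1$-Lipschitz with respect to $d$, and $\Lambda_b(a)+d(a,b)=\Lambda_b(b)$ for all $a$. So every edge of the path for $b$ has $g=\Lambda_b$ and satisfies the balance condition, and $B_z=M^2$. Each of the $J(L-2J)$ edges of these paths costs at least $1$, since the ends of $I_j$ are not in $I_{j+1}$. Apply Lemma~\ref{lem:network}.

(ii) Here $M=\lceil\sqrt H\rceil$, and $H>6$ implies $2M<H$. Put $I=\{0,\dots,2M+2\}$, $T=\{1,\dots,2M+1\}$ and $b=M+1$. Let $u$ be tied to a hub for $I$ and have the unary potential $\Lambda_b$. Join it by an edge of weight $1$ to a node $v$ with label set $T$. This edge costs at least $1$. Its function $g$ satisfies $0\le g\le\Lambda_b$, so $g$ vanishes at both ends of $T$. Every $a\in I$ attains the minimum $g(b)=H$, so the balance condition holds.

It remains to dispose of $B_v=g$ at a small cost. Fix $\xi>0$ and a large integer $P$, and put $\sigma=g/P$. Add a path $q_1\to\dots\to q_{P+1}$ with label sets $T$ and weights $\xi$. Join $v$ to each of $q_1,\dots,q_P$ by an edge of large weight and share $1/P$, which passes on $\sigma$ unchanged. Define an increasing function $\phi$ on $T$ by
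\[
 \phi(1)=0,\qquad\phi(x+1)=\phi(x)+\sigma(x)+\xi.
\]
Give $q_1$ the unary potential $\phi$, and the sink $q_{P+1}$ the unary potential $\max\phi-\phi$. We claim that
\begin{equation}\label{absorb}
 \phi(x)+\sigma(x)+\xi\,d(x,y)\ge\phi(y)\qquad\text{for all }x,y\in T.
\end{equation}
This is clear for $y\le x$. It is an equality for $y=x+1$, and also when $x=y$ is an end of $T$. For $y=x+j$ with $2\le j\le2M$ we have
\[
 \phi(y)-\phi(x)-\sigma(x)\le j\xi+2MH/P.
\]
Since $\min\{j^2,H\}>j$, this is at most $\xi d(x,y)$ for large $P$, which proves~\eqref{absorb}.

By induction, $B_{q_i}=\phi+\sigma$ for $i\le P$, and every edge of the path passes on $\phi$ and satisfies the balance condition. The sink contributes $\max\phi\le2M(\xi+H/P)$ to the value, which can be made arbitrarily small. Apply Lemma~\ref{lem:network}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Whenever stalled message passing admits a multiplicative guarantee, the best one is obtained by mapping each set of consistent labels to a distribution and applying the optimizing projection. For a fixed truncated prior this guarantee is linear in the number of labels, quadratic, or eventually absent. For the truncated linear prior we found it up to an absolute constant, and TRW-S started from zero can lose that much. For truncated quadratic priors with $H>6$ and enough labels, its bound has no multiplicative guarantee at all.

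The hard models use graphs of large degree and edge weights of very different sizes, so they do not contradict the good behavior of TRW-S on image grids. We have not determined the factors for grids with uniform weights. It also remains open whether the whole trichotomy holds for runs started from zero messages.

\end{document}
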